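\documentclass{article}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{abridged}{Abridged version of Theorems~\ref{thm:main} and~\ref{thm:sharp}}

\newcommand{\T}{\mathsf{T}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\poly}{\mathbb{P}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\Fam}{\mathcal{L}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\sort}{\mathsf{sort}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\gap}{\mathsf{relgap}}
\newcommand{\cheb}{\mathsf{Cheb}}
\newcommand{\diag}{\mathsf{diag}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\abs}[1]{\lvert#1\rvert}
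\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{One starting block for all spectra:\\ uniform cluster robustness of randomized small-block Lanczos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Randomized Small-Block Lanczos (RSBL) method computes $k=bd$ eigenvectors from a Gaussian starting block with only $b$ columns. For each fixed matrix, $d$ block steps capture the wanted invariant subspace, up to an angle governed by the $b$th order eigenvalue gap. We ask how many steps are needed for one starting block to work for all eigenvalues that can be attached to the given eigenvectors, as when a filter is tuned after the block has been drawn. For the single-vector and large-block methods, such uniformity is free. For every block size in between it has a price, which we determine exactly. A family of spectra with $p$ parameters is covered by a Krylov matrix with $k+\min\{p,k-3\}$ columns, and in general by no fewer. For the family of all spectra, both the depth and the optimal exponent of the gap essentially double. The analysis rests on a deterministic bound that separates the starting block from the spectrum. For $b=3$, the spectra on which a starting block fails at the critical depth are counted by Kontsevich's numbers of rational plane curves.
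\end{abstract}

\section{Introduction}
Let $A\in\R^{n\times n}$ be symmetric and let $\Omega\in\R^{n\times b}$ be a starting block. After $\ell$ steps and $b\ell$ matrix-vector multiplications (matvecs), the block Lanczos method extracts approximate eigenvectors from
\begin{equation*}
\Kry_\ell(A,\Omega):=\range\, K_\ell(A,\Omega),\qquad K_\ell(A,\Omega):=[\Omega,A\Omega,\dotsc,A^{\ell-1}\Omega].
\end{equation*}
We call $\ell$ the depth. Suppose that $k=bd$ orthonormal eigenvectors are wanted:
\begin{equation}\label{eq:AQ}
AQ=Q\Lambda,\qquad Q\in\R^{n\times k},\qquad \Lambda=\diag(\lambda_1,\dotsc,\lambda_k).
\end{equation}
In the Randomized Small-Block Lanczos (RSBL) method, $\Omega$ is Gaussian and $b,d\geq2$. Shao \cite{Shao2025} measures the cluster robustness of RSBL by $\tan\angle(\range(Q),\Kry_d(A,\Omega))$ and relates it to a $b$th order relative gap. We use the version
\begin{equation}\label{eq:gap}
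\gap_b:=\min_{\abs{i-j}\geq b}\frac{\abs{\lambda_i-\lambda_j}}{\lambda_{\max}(A)-\lambda_{\min}(A)}.
\end{equation}
The eigenvalues are labelled by the columns of $Q$ and need not be sorted. The gap \eqref{eq:gap} is at least as large as the gap between diagonal blocks used in \cite{Shao2025}. For sorted eigenvalues, its numerator is $\min_i(\lambda_{i+b}-\lambda_i)$. Shao conjectured that the tangent is at most a constant times $\gap_b^{-(d-1)}$ with high probability, and Kressner and Shao \cite{KS2026} recently proved this.

In these statements the spectrum is fixed before $\Omega$ is drawn. For the two classical variants of Lanczos, the order is irrelevant. Write $G=Q^\T\Omega$. If $b=1$, then $K_d(\Lambda,G)$ is $\diag(G)$ times a Vandermonde matrix, and if $d=1$, then it is $G$. In both cases, a good starting block is good for every $\Lambda$. One may therefore run a few steps, design a filter $f$ from the Ritz values, and apply the method to $f(A)$ with the same $\Omega$.

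RSBL does not share this property. Let $b=2$ and $G=[g_1,g_2]$, and take for $\lambda_j$ the ratio of the $j$th entries of $g_2$ and $g_1$. These eigenvalues are distinct almost surely. However, $g_2=\Lambda g_1$, so $K_\ell(\Lambda,G)$ has rank at most $\ell+1$. The angle equals $\pi/2$ at every depth up to $2d-2$. This leads to the question studied here:
\begin{quote}
\emph{For fixed eigenvectors, at what depth does one Gaussian starting block become cluster robust for all spectra simultaneously?}
\end{quote}
The answer is
\begin{equation}\label{eq:lstar}
\ell_*:=\Bigl\lceil\frac{2k-3}{b}\Bigr\rceil=
\begin{cases}2d-1&\text{if } b=2,3,\\ 2d&\text{if } b\geq4.\end{cases}
\end{equation}
More generally, each parameter of the spectrum costs one matvec.

\begin{abridged}
Fix $Q$, and let $\Fam$ be a family of spectra given by polynomials of degree at most $D$ in $p$ parameters. The family of all spectra counts as $p=k-3$ and $D=1$. If $s:=b\ell-k-p+1\geq1$, then, with high probability,
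\begin{equation*}
\tan\angle\bigl(\range(Q),\Kry_\ell(A,\Omega)\bigr)\leq C\,(k\ell D)^{1+p/s}\Bigl(\frac{4}{\gap_b}\Bigr)^{\ell-1}
\end{equation*}
holds simultaneously for all symmetric $A$ satisfying \eqref{eq:AQ} with $\Lambda\in\Fam$. Here $C$ is polynomial in $n$, $\ell$ and the inverse failure probability. The condition $s\geq1$ cannot be weakened for any $p\leq k-3$. For the family of all spectra, no depth $\ell\leq(n-k)/b$ gives an almost sure bound with a gap exponent below $\ell_*-1$.
\end{abridged}

The doubling is typical. For a Gaussian block, the depth needed for all spectra is $(2-o(1))d$ with probability tending to one as $d\to\infty$, uniformly in $b$. For $b=2,3$, it equals $\ell_*$ almost surely (Theorem~\ref{thm:typical}). If the eigenvalues must stay sorted, the typical cost depends on the block size. For fixed $b$, the number of extra steps is still proportional to $d$. For fixed $d$ and large $b$, one extra step is enough (Theorem~\ref{thm:sorted}).

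\begin{remark}
The structural bound of \cite{Shao2025} involves the matrices $B_i=\Omega_i^{-1}\Lambda_i\Omega_i$, where $\Omega_i$ and $\Lambda_i$ are the $b\times b$ blocks of $G$ and $\Lambda$. For $d=2$, its key factor is $\norm{(B_1-B_2)^{-1}}$. By Theorem~\ref{thm:typical}, for almost every $\Omega$ there are distinct eigenvalues that make $B_1-B_2$ singular. Thus the high-probability events in \cite[Conj.~1]{Shao2025} and \cite[Thm.~1]{KS2026} cannot be chosen independently of the spectrum.
\end{remark}

\paragraph{Relation to \cite{Meyer2024,Chen2026,KS2026}.}
These works treat one matrix at a time. The bound of Chen, Epperly, Meyer, Musco and Rao \cite{Chen2026} holds at depth $d$ and involves the ordinary gap with exponent $6(d-1)$. The bound of \cite{KS2026} has a $b$th order gap, with a somewhat more favorable denominator than \eqref{eq:gap}, and the optimal exponent $d-1$. Its prefactor grows exponentially with $k=bd$. The case $p=0$ of our theorem has the same exponent, and its prefactor is a polynomial times $4^{d-1}$. A bound that is uniform in the spectrum can be obtained from scalar polynomials that annihilate all but $b$ wanted eigenvalues. This requires the depth $k-b+1$ that appears in the analysis of Meyer, Musco and Musco \cite{Meyer2024}, hence about $b(k-b)$ matvecs, compared with $2k$ here.

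\paragraph{Other related work.}
Sensor sets that work for all convolution operators are studied in dynamical sampling \cite{Tang2017}. Measuring difficulty by the distance to an ill-posed set, and bounding it through volumes of tubes, is the approach of Demmel \cite{Demmel1988} and of B\"urgisser, Cucker and Lotz \cite{BCL2008}. The link between controllability and rational curves goes back to Martin and Hermann \cite{MH1978}. Through such a link, the number $2k-3$ reflects the known count of general points through which a rational curve can pass \cite{Sacchiero1980,LV2023}. The first part of Lemma~\ref{lem:construct} is an explicit real form of that result, and Lemma~\ref{lem:glue} imitates the smoothing of reducible rational curves \cite[Sec.~II.7]{Kollar1996}.

\paragraph{Notation.}
The Euclidean and spectral norms are written $\norm{\cdot}$, and the Frobenius norm $\norm{\cdot}_\fro$. Distances between matrices refer to the latter. A Gaussian matrix has independent standard normal entries. A \emph{spectrum} is a real diagonal matrix. The rows of $G$ are $\omega_j^\T$, and $\poly_m^b$ is the space of polynomials of degree at most $m$ with coefficients in $\R^b$. For a subspace $\Kry$ of any dimension,
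\begin{equation}\label{eq:cos}
\cos\angle(\range(Q),\Kry)=\min_{\norm{c}=1}\ \max_{y\in\Kry,\ \norm{y}=1}y^\T Qc .
\end{equation}

\section{Blind spectra}
The angle between $\range(Q)$ and $\Kry_\ell(A,\Omega)$ equals $\pi/2$ exactly when $K_\ell(\Lambda,G)$ has dependent rows. In this section we study how this can happen for simple eigenvalues.

\begin{definition}[Blind spectrum]
Let $G\in\R^{q\times b}$. A spectrum $\Lambda$ with distinct entries is a blind spectrum of $G$ at depth $\ell$ if $\rk K_\ell(\Lambda,G)<q$.
\end{definition}

Our arguments start from the equivalence
\begin{equation}\label{eq:dual}
c^\T K_\ell(\Lambda,G)=0\quad\Longleftrightarrow\quad G^\T K_\ell(\Lambda,c)=0 .
\end{equation}
It replaces a block Krylov matrix by the \emph{single-vector} Krylov subspace $\Kry_\ell(\Lambda,c)$, so that no products of non-commuting matrices arise.

\subsection{A condition number for the starting block}

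\begin{definition}[Ill-posed set and condition number]
Let $\Fam$ be a set of $k\times k$ spectra. The set $\Sigma_\ell(\Fam)\subset\R^{k\times b}$ consists of the zero matrix and of all matrices whose columns are orthogonal to some $\Kry_\ell(\Lambda,c)$ of dimension exactly $\ell$, where $\Lambda\in\Fam$ and $c\in\R^k$. For $G\neq0$, we set
\begin{equation*}
\chi_\ell(G,\Fam):=\frac{\norm{G}_\fro}{\dist(G,\Sigma_\ell(\Fam))}\in[1,\infty].
\end{equation*}
\end{definition}

If $U$ has orthonormal columns, the closest matrix to $G$ with columns orthogonal to $U$ is $G-UU^\T G$. Hence
\begin{equation}\label{eq:dist}
\dist(G,\Sigma_\ell(\Fam))=\min\Bigl\{\norm{G}_\fro,\ \inf_U\norm{G^\T U}_\fro\Bigr\},
\end{equation}
where $U$ runs over orthonormal bases of the Krylov subspaces in the definition.

We say that $\Fam$ has \emph{$p$ parameters and degree $D$}, where $D\geq1$, if each member is a nonzero multiple of $\Lambda(t)$ for some $t\in\R^p$. Here $\Lambda(t)$ is a fixed diagonal matrix of real polynomials of degree at most $D$. Rational functions are covered by clearing denominators. The set of all $k\times k$ spectra is denoted by $\Fam_\all$.

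\subsection{Upper bound on $\chi_\ell(G,\Fam)$}
We use three published results.
\begin{itemize}
\item[(F1)] \emph{Two-homogeneous B\'ezout bound} \cite{MS1987}. Consider $n_1+n_2$ polynomial equations on $\CC^{n_1}\times\CC^{n_2}$, each of degree at most $1$ in the first group of variables and at most $\Delta$ in the second. They have at most $\binom{n_1+n_2}{n_2}\Delta^{n_2}$ isolated solutions.
\item[(F2)] \emph{Hilbert function bound} \cite{Chardin1989}. Let $X$ be an irreducible complex projective variety of dimension $\nu$. The space of forms of degree $m$, modulo those vanishing on $X$, has dimension at most $\binom{m+\nu}{\nu}\deg X$.
\item[(F3)] \emph{Tube bound} \cite{BCL2008}, \cite[Thm.~21.1]{BC2013}. Let $Z\subset\R^N$ be the zero set of a nonzero form of degree $m$, and let $x\in\R^N$ be Gaussian. Then $\Pr(\dist(x,Z)\leq\epsilon\norm{x})\leq26mN\epsilon$ for all $\epsilon>0$. (The cited statement assumes $1/\epsilon\geq(2m+1)(N-1)$. Otherwise the bound exceeds one.)
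\end{itemize}

\begin{lemma}\label{lem:degree}
Let $\Fam$ have $p$ parameters and degree $D$, and suppose that $s=b\ell-k-p+1\geq1$. Then some nonzero real form of degree at most $kb\,(k\ell D)^{1+p/s}$ vanishes on $\Sigma_\ell(\Fam)$.
\end{lemma}
\begin{proof}
Put $N=kb$. Let $\mathcal{O}$ be the set of complex pairs $(t,c)$ with $c_1=1$ and $\rk K_\ell(\Lambda(t),c)=\ell$. It is Zariski open in $\CC^p\times\CC^{k-1}$. If it is empty, then $\Sigma_\ell(\Fam)=\{0\}$ and any linear form will do. Otherwise,
\begin{equation*}
W:=\{(t,c,G)\in\mathcal{O}\times\CC^{k\times b}: G^\T K_\ell(\Lambda(t),c)=0\}
\end{equation*}
is a vector bundle of rank $b(k-\ell)$ over $\mathcal{O}$. It is therefore irreducible, of dimension $p+k-1+b(k-\ell)=N-s$. The closure $X$ of its projection to $\CC^{k\times b}$ is an irreducible cone of some codimension $\kappa\geq s$. A Krylov subspace of dimension $\ell$ depends continuously on $c$, so the case $c_1=0$ is covered by taking limits, and $\Sigma_\ell(\Fam)\subset X$. Again we may assume that $X\neq\{0\}$.

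We first bound $\deg X$. Over a dense open subset of $X$, the fibers of $W\to X$ are nonempty and of pure dimension $\kappa-s$. A generic affine subspace $\{G(u):u\in\CC^\kappa\}$ meets $X$ in exactly $\deg X$ points, all in this subset. To the equations $G(u)^\T K_\ell(\Lambda(t),c)=0$, add $\kappa-s$ generic affine equations in $(t,c)$. They cut each of the $\deg X$ fibers in a finite nonempty set. Since $\mathcal{O}$ is open, the resulting system has at least $\deg X$ isolated solutions. It consists of
\begin{equation*}
b\ell+\kappa-s=(k-1)+(p+\kappa)
\end{equation*}
equations, of degree at most $1$ in $(c_2,\dotsc,c_k)$ and at most $1+(\ell-1)D\leq\ell D$ in $(t,u)$. By (F1),
\begin{equation*}
\deg X\leq\binom{k-1+p+\kappa}{p+\kappa}(\ell D)^{p+\kappa}\leq(k\ell D)^{p+\kappa}\leq M^\kappa,
\qquad M:=(k\ell D)^{1+p/s}.
\end{equation*}

Now take $m=\lfloor NM\rfloor$. Then $1+m/N>M$, and so
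\begin{equation*}
\binom{m+N-1}{N-1}\Big/\binom{m+N-1-\kappa}{N-1-\kappa}=\prod_{i=N-\kappa}^{N-1}\Bigl(1+\frac mi\Bigr)>M^\kappa\geq\deg X .
\end{equation*}
The numerator is the dimension of the space of all forms of degree $m$. By (F2) with $\nu=N-1-\kappa$, one of them is nonzero and vanishes on $X$. Its real or imaginary part is the required form.
\end{proof}

\begin{proposition}\label{prop:chi}
Under the assumptions of Lemma~\ref{lem:degree}, a Gaussian $G\in\R^{k\times b}$ satisfies
\begin{equation*}
\chi_\ell(G,\Fam)\leq\frac{26\,(kb)^2}{\delta}\,(k\ell D)^{1+p/s}
\end{equation*}
with probability at least $1-\delta$. If $b\ell\geq2k-3$, the same holds for $\Fam_\all$ with $p=k-3$ and $D=1$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:degree} and (F3). For the second, let $\Fam_0$ consist of the matrices $\diag(0,1,2,t_1,\dotsc,t_{k-3})$. Let $\phi=\phi_1/\phi_2$ be a M\"obius transformation, with $\phi_1,\phi_2$ of degree at most one and $\phi_2(\Lambda)$ nonsingular. The products $\phi_1^m\phi_2^{\ell-1-m}$ with $0\leq m<\ell$ form a basis of the polynomials of degree less than $\ell$. Therefore
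\begin{equation*}
\Kry_\ell(\Lambda,c)=\Kry_\ell\bigl(\phi(\Lambda),\phi_2(\Lambda)^{\ell-1}c\bigr).
\end{equation*}
For a dense set of spectra, there is such a real $\phi$ mapping $\lambda_1,\lambda_2,\lambda_3$ to $0,1,2$. By continuity, the infimum in \eqref{eq:dist} is the same for $\Fam_\all$ and $\Fam_0$.
\end{proof}

\subsection{Stable blind spectra}
For lower bounds, we need blind spectra that survive perturbations of $G$.

\begin{definition}[Stability]
A blind spectrum $\Lambda$ of $G$ at depth $\ell$ is stable if there is a vector $c\neq0$ such that the map $(c,\Lambda)\mapsto G^\T K_\ell(\Lambda,c)\in\R^{b\times\ell}$ vanishes and has a surjective derivative at $(c,\Lambda)$.
\end{definition}

By the implicit function theorem, every matrix close to $G$ then has a stable blind spectrum close to $\Lambda$. Stable blind spectra are unaffected when rows of $G$ are scaled by nonzero numbers, or when $G$ is multiplied on the right by a nonsingular matrix. Blind spectra also persist when rows are added to $G$: pad $c$ with zeros and $\Lambda$ with new eigenvalues.

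Linear functionals of $G^\T K_\ell(\Lambda,c)$ have the form $\sum_jc_j\omega_j^\T f(\lambda_j)$ with $f\in\poly^b_{\ell-1}$. If no $c_j$ vanishes, the derivative is therefore surjective exactly when
\begin{equation}\label{eq:test}
f\in\poly^b_{\ell-1}\ \text{ and }\ \omega_j^\T f(\lambda_j)=\omega_j^\T f'(\lambda_j)=0\ \text{ for all } j\quad\Longrightarrow\quad f=0 .
\end{equation}

\begin{lemma}\label{lem:construct}
Let $b,\ell\geq2$ and $b\ell\leq2q-4$. Every spectrum $\Lambda$ with $q$ distinct entries is a stable blind spectrum at depth $\ell$ of some $G\in\R^{q\times b}$. If also $b\ell\geq q$, then $G$ can be chosen with $\rk K_\ell(\Lambda,G)=q-1$.
\end{lemma}
\begin{proof}
Let $c_j=\prod_{i\neq j}(\lambda_j-\lambda_i)^{-1}$. Then $\sum_jc_j\varphi(\lambda_j)$ is a divided difference, and it vanishes when $\deg\varphi\leq q-2$. Put $e=q-\ell-1$. For $r\in\poly_e^b$, let $G_r$ have the rows $r(\lambda_j)^\T$. It follows that $G_r^\T K_\ell(\Lambda,c)=0$.

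If $f$ satisfies the equations in \eqref{eq:test}, then $r^\T f$ and $r^\T f'$ have $q$ roots and degree at most $q-2$. Hence
\begin{equation}\label{eq:syz}
r^\T f=r^\T f'=0,\qquad\text{and consequently}\qquad (r')^\T f=0 .
\end{equation}
The assumption gives $e\geq e_b:=\lceil(b-2)\ell/2\rceil+1$. By induction on $b$, we find an $r$ of degree $e_b$ for which \eqref{eq:syz} forces $f=0$.

For $b=2$, take $r=(1,z)$. For $b=3$, let $a=e_3\geq2$ and $r=(1,z^{a-1},z^a+z)$. Then
\begin{equation*}
r\times r'=\bigl(z^{2a-2}+(2-a)z^{a-1},\ -az^{a-1}-1,\ (a-1)z^{a-2}\bigr).
\end{equation*}
The entries are coprime, so $f$ is a polynomial multiple of $r\times r'$. As $2a-2\geq\ell$, we get $f=0$.

To pass from $b$ to $b+2$, replace $r$ by $(1,z,z^\ell r)$, which has degree $e_b+\ell=e_{b+2}$. For a test polynomial $(f_1,f_2,f)$, the equations read
\begin{equation*}
f_1'+zf_2'+z^\ell r^\T f'=0,\qquad f_1+zf_2+z^\ell r^\T f=0 .
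\end{equation*}
Since $f_1'+zf_2'$ has degree less than $\ell$, it vanishes, and so does $r^\T f'$. Comparing coefficients of $z^{\ell-1}$ gives $\deg f_2\leq\ell-2$. Then $f_1+zf_2$ also has degree less than $\ell$, so it vanishes together with $r^\T f$. The cases $2$ and $b$ give $(f_1,f_2,f)=0$. This proves the first claim.

Both the derivative and $K_\ell(\Lambda,G_r)$ are linear in $r$. A lower bound on the rank of either, once attained, holds for generic $r$. It thus remains to find one $r$ with $\rk K_\ell(\Lambda,G_r)=q-1$. Since $\ell+1\leq q\leq b\ell$, we can cover $\{1,\dotsc,q\}$ by sets $S_1,\dotsc,S_b$ of size $\ell+1$ such that consecutive sets intersect. Let $r_i(z)=\prod_{j\notin S_i}(z-\lambda_j)$. If $\tilde c^\T K_\ell(\Lambda,G_r)=0$, then $(\tilde c_jr_i(\lambda_j))_{j\in S_i}$ lies in the one-dimensional left null space of an $(\ell+1)\times\ell$ Vandermonde matrix. So $\tilde c$ is a multiple of $c$ on each $S_i$, and hence everywhere.
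\end{proof}

The next lemma shows that depths add when groups of rows are assigned to separate tight clusters.

\begin{lemma}\label{lem:glue}
Suppose that $G_1$ and $G_2$ have stable blind spectra at depths $\ell_1$ and $\ell_2$. Then $G=[G_1^\T,G_2^\T]^\T$ has a stable blind spectrum at depth $\ell_1+\ell_2$. It can be chosen increasing if the two given spectra are increasing.
\end{lemma}
\begin{proof}
Let $(c^{(i)},\Lambda_i)$ vary near the given zeros. For $\epsilon>0$, put
\begin{equation*}
c=\begin{bmatrix}\epsilon^{1-\ell_1}c^{(1)}\\ \epsilon^{1-\ell_2}c^{(2)}\end{bmatrix},\qquad
\Lambda=\diag(\epsilon\Lambda_1,\ I+\epsilon\Lambda_2).
\end{equation*}
A basis of the polynomials of degree less than $\ell_1+\ell_2$ is given by $\varphi_m=\epsilon^{\ell_1-1-m}z^m(1-z)^{\ell_2}$ for $0\leq m<\ell_1$ and $\psi_m=\epsilon^{\ell_2-1-m}(z-1)^mz^{\ell_1}$ for $0\leq m<\ell_2$. We compute
\begin{align*}
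G^\T\varphi_m(\Lambda)c&=G_1^\T\Lambda_1^m(I-\epsilon\Lambda_1)^{\ell_2}c^{(1)}+\epsilon^{\ell_1-m}G_2^\T(I+\epsilon\Lambda_2)^m(-\Lambda_2)^{\ell_2}c^{(2)},\\
G^\T\psi_m(\Lambda)c&=G_2^\T\Lambda_2^m(I+\epsilon\Lambda_2)^{\ell_1}c^{(2)}+\epsilon^{\ell_2-m}G_1^\T(\epsilon\Lambda_1-I)^m\Lambda_1^{\ell_1}c^{(1)} .
\end{align*}
The right-hand sides are polynomials in $\epsilon$. At $\epsilon=0$, they reduce to the two uncoupled maps $G_i^\T K_{\ell_i}(\Lambda_i,c^{(i)})$. By the implicit function theorem, a zero with surjective derivative persists for small $\epsilon>0$. The entries of $\Lambda$ are then distinct. Each group keeps its order, and the first group lies below the second.
\end{proof}

\subsection{Counting blind spectra for $b=3$}
The polynomial $r$ in Lemma~\ref{lem:construct} parametrizes a rational curve through the rows of $G$, viewed as points of projective space. For $b=3$, this gives an exact count.

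Take $3e-1$ general points of the complex projective plane. No rational curve of degree $e'$ contains more than $3e'-1$ of them. Finitely many rational curves of degree $e$ contain all of them, and these curves are smooth at the points \cite[Chap.~3]{KV2007}. Their number $N_e$ is given by Kontsevich's recursion \cite{KM1994}:
\begin{equation*}
N_2=1,\quad N_3=12,\quad N_4=620,\quad N_5=87304,\quad\dotsc
\end{equation*}
If the points are real, then at least $e!/2$ of the curves are real \cite[Thm.~1.1]{IKS2003}.

\begin{proposition}\label{prop:count}
Let $e\geq2$, and let $G\in\R^{(3e-1)\times3}$ be Gaussian. Allow blind spectra to have complex entries. Almost surely, the blind spectra of $G$ at depth $2e-2$ form exactly $N_e$ classes under M\"obius transformations. At least $e!/2$ classes contain a real spectrum.
\end{proposition}
\begin{proof}
The points $[\omega_j]$ are general almost surely. For distinct $\lambda_j$, put $w_j=\prod_{i\neq j}(\lambda_j-\lambda_i)^{-1}$. The left null space of the $(3e-1)\times(2e-2)$ Vandermonde matrix consists of the vectors $(w_j\varphi(\lambda_j))_j$ with $\deg\varphi\leq e$. Thus \eqref{eq:dual} holds if and only if
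\begin{equation}\label{eq:curve}
c_j\omega_j=w_jr(\lambda_j)\quad\text{for all } j
\end{equation}
for some polynomial $r$ of degree at most $e$ with coefficients in $\CC^3$.

Suppose that $c\neq0$ satisfies \eqref{eq:curve} and has $a$ zero entries. Dividing $r$ by the corresponding linear factors gives a rational curve of degree $e'\leq e-a$ through $3e-1-a$ of the points. The inequality $3e-1-a\leq3e'-1$ forces $a=0$ and $e'=e$. Hence $r$ parametrizes one of the $N_e$ curves birationally. Since no nonzero left null vector of $K_{2e-2}(\Lambda,G)$ has a zero entry, the left null space is one-dimensional. So $\Lambda$ determines the curve.

Conversely, each of the curves has a birational parametrization, unique up to a M\"obius transformation. The smooth points $[\omega_j]$ have unique preimages $\lambda_j$, which we may take finite, and \eqref{eq:curve} then defines $c$. The two constructions are mutually inverse. A real rational curve with a smooth real point has a real parametrization, and then all $\lambda_j$ are real.
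\end{proof}

\section{Uniform cluster robustness of RSBL}
From now on, $Q\in\R^{n\times k}$ is fixed, $k=bd$ with $b,d\geq2$, and $G=Q^\T\Omega$. We write $\mathcal{A}(\Fam)$ for the set of symmetric matrices that satisfy \eqref{eq:AQ} with $\Lambda\in\Fam$ and $\gap_b>0$. Their remaining eigenvalues and eigenvectors are unrestricted.

\subsection{Main theoretical result}
We begin with a deterministic bound, in which the matrix $A$ enters only through its gap.

\begin{theorem}\label{thm:structural}
Let $G_{[i]}$ consist of rows $i,\dotsc,i+b-1$ of $G$, for $1\leq i\leq k-b+1$. Assume that these matrices are nonsingular, and put
\begin{equation*}
C_\Omega:=2\sqrt{k\ell}\,\norm{\Omega}\max_i\norm{G_{[i]}^{-1}} .
\end{equation*}
Then, for every set of spectra $\Fam$ and every $A\in\mathcal{A}(\Fam)$,
\begin{equation*}
\tan\angle\bigl(\range(Q),\Kry_\ell(A,\Omega)\bigr)\leq C_\Omega\,\chi_\ell(G,\Fam)\Bigl(\frac{4}{\gap_b}\Bigr)^{\ell-1}.
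\end{equation*}
\end{theorem}
\begin{proof}
Shifting and scaling $A$ changes no Krylov subspace, so let its extreme eigenvalues be $0$ and $1$. Assume that $\chi:=\chi_\ell(G,\Fam)$ is finite, and set
\begin{equation*}
h=\frac{\gap_b}{4},\qquad\sigma=\min_i\sigma_{\min}(G_{[i]}),\qquad\theta=\frac{\sigma}{2\sqrt k\,\norm{G}} .
\end{equation*}
We claim that for every unit vector $c\in\R^k$ there is a monic polynomial $\varphi$ of degree less than $\ell$, with all roots in $[0,1]$, such that
\begin{equation}\label{eq:claim}
\norm{G^\T\varphi(\Lambda)c}\geq\frac{\sigma h^{\ell-1}}{2\sqrt{k\ell}\,\chi}.
\end{equation}
This implies the theorem. Indeed, let $x$ be the unit vector along $G^\T\varphi(\Lambda)c$, and let $y=\varphi(A)\Omega x\in\Kry_\ell(A,\Omega)$. Then $\norm{y}\leq\norm{\Omega}$ and $y^\T Qc=\norm{G^\T\varphi(\Lambda)c}$. It remains to use \eqref{eq:cos} and $\tan\leq1/\cos$.

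To prove the claim, run single-vector Lanczos on $(\Lambda,c)$ until it terminates. This gives monic polynomials $\pi_0,\dotsc,\pi_\nu$ with $\deg\pi_m=m$ and roots in $[0,1]$. The vectors $\pi_m(\Lambda)c$ with $m<\nu$ are nonzero and orthogonal, and $\pi_\nu(\Lambda)c=0$.

Suppose first that $\nu\geq\ell$ and $\norm{\pi_m(\Lambda)c}\geq\theta h^m$ for all $m<\ell$. After normalization, these $\ell$ vectors form an orthonormal basis $U$ of $\Kry_\ell(\Lambda,c)$. By \eqref{eq:dist}, $\norm{G^\T U}_\fro\geq\norm{G}/\chi$. So some $m<\ell$ satisfies
\begin{equation*}
\norm{G^\T\pi_m(\Lambda)c}\geq\theta h^m\frac{\norm{G}}{\sqrt\ell\,\chi}=\frac{\sigma h^m}{2\sqrt{k\ell}\,\chi},
\end{equation*}
which gives \eqref{eq:claim} because $h\leq1$.

Otherwise, $\norm{\pi_m(\Lambda)c}<\theta h^m$ for some $m<\ell$. Choose $j$ with $\abs{c_j}\geq1/\sqrt k$. Factor $\pi_m=\varphi\psi$ into monic polynomials, where $\psi$ collects the roots at distance less than $h$ from $\lambda_j$. Let $a=\deg\varphi$ and $v=\varphi(\Lambda)c$, and put $J=\{i:\abs{\lambda_i-\lambda_j}<2h\}$. We have $\abs{\varphi(\lambda_j)}\geq h^a$, and $\abs{\psi(\lambda_i)}\geq h^{m-a}$ for $i\notin J$. Therefore
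\begin{equation*}
\norm{v_J}\geq\frac{h^a}{\sqrt k},\qquad\norm{v_{J^c}}\leq h^{a-m}\norm{\pi_m(\Lambda)c}\leq\theta h^a .
\end{equation*}
Eigenvalues indexed by $J$ differ by less than $\gap_b$. By \eqref{eq:gap}, $J$ is contained in $b$ consecutive indices. Consequently,
\begin{equation*}
\norm{G^\T v}\geq\sigma\norm{v_J}-\norm{G}\norm{v_{J^c}}\geq\frac{\sigma h^a}{2\sqrt k},
\end{equation*}
which gives \eqref{eq:claim} because $\chi\geq1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega\in\R^{n\times b}$ be Gaussian and $0<\delta<1$. Let $\Fam$ have $p$ parameters and degree $D$, or let $\Fam=\Fam_\all$, $p=k-3$ and $D=1$. Assume that $s=b\ell-k-p+1\geq1$. Then, with probability at least $1-3\delta$, all $A\in\mathcal{A}(\Fam)$ satisfy
\begin{equation}\label{eq:main}
\tan\angle\bigl(\range(Q),\Kry_\ell(A,\Omega)\bigr)\leq C_{\ell,\delta}\,(k\ell D)^{1+p/s}\Bigl(\frac{4}{\gap_b}\Bigr)^{\ell-1},
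\end{equation}
where $C_{\ell,\delta}=52\,k^6\sqrt\ell\,\bigl(2\sqrt n+\sqrt{2\log(1/\delta)}\bigr)/\delta^2$.
\end{theorem}
\begin{proof}
The matrix $G$ is Gaussian. Standard estimates \cite[Secs.~2--3]{RV2010} give
\begin{equation*}
\Pr\bigl(\norm{\Omega}>2\sqrt n+\sqrt{2\log(1/\delta)}\bigr)\leq\delta,\qquad
\Pr\bigl(\norm{G_{[i]}^{-1}}>k\sqrt b/\delta\bigr)\leq\delta/k .
\end{equation*}
Take a union bound over these events and the event in Proposition~\ref{prop:chi}. Then apply Theorem~\ref{thm:structural} and use $k^{7/2}b^{5/2}\leq k^6$.
\end{proof}

For $\Fam_\all$, the theorem applies from depth $\ell_*$ on. The factor $(k\ell)^{1+p/s}$ can be as large as $k^{O(k)}$ at that depth, but it drops quickly. It is at most $(k\ell)^{1+d/j}$ at depth $2d+j$, and hence at most $(k\ell)^2$ at depth $3d$.

\subsection{Sharpness}
Let $\ell_\all(G)$ be the smallest depth at which $G$ has no blind spectrum. By Theorem~\ref{thm:main}, $\ell_\all(G)\leq\ell_*$ almost surely. We now show that neither the condition $s\geq1$ nor the exponent $\ell_*-1$ can be improved. If $b\ell<k$, the angle always equals $\pi/2$, so we only need to consider $b\ell\geq k$.

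\begin{theorem}\label{thm:sharp}
Let $\Omega\in\R^{n\times b}$ be Gaussian.
\begin{itemize}
\item[(a)] Let $p\leq k-3$ and $k\leq b\ell<k+p$. Let $\Lambda_0$ be any spectrum with distinct entries, and let $\epsilon>0$. There is a fixed set of $p$ indices such that, with positive probability, changing only these entries of $\Lambda_0$, by at most $\epsilon$, produces a blind spectrum of $G$ at depth $\ell$. In particular, $\ell_\all(G)=\ell_*$ with positive probability.
\item[(b)] Let $b\ell\leq n-k$. Almost surely, for every $\alpha<\ell_\all(G)-1$,
\begin{equation*}
\sup_{A\in\mathcal{A}(\Fam_\all)}\gap_b^{\,\alpha}\cdot\tan\angle\bigl(\range(Q),\Kry_\ell(A,\Omega)\bigr)=\infty .
\end{equation*}
\end{itemize}
\end{theorem}
\begin{proof}
(a) We have $k\leq b\ell\leq2k-4$. Lemma~\ref{lem:construct} gives a matrix $G_0$ for which $\Lambda_0$ is a stable blind spectrum and the derivative with respect to $c$ has rank $k-1$. Its range can be completed to $\R^{b\times\ell}$ by $b\ell-k+1\leq p$ of the partial derivatives with respect to the $\lambda_j$. Apply the implicit function theorem in $c$ and these eigenvalues. It gives the required spectrum for all $G$ in a neighborhood of $G_0$, which has positive probability. For the last claim, take $p=k-3$ and $\ell=\ell_*-1$.

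(b) Fix an orthonormal complement $Q_\perp$ and a spectrum $\Lambda_\perp$ with distinct entries. Almost surely, $K_\perp=K_\ell(\Lambda_\perp,Q_\perp^\T\Omega)$ has full column rank, because a square block Krylov matrix with fixed distinct eigenvalues is generically nonsingular \cite[Prop.~2]{Shao2025}. Let $\Lambda$ be blind at depth $m=\ell_\all(G)-1$, with unit left null vector $c$. Consider
\begin{equation*}
A_\rho=\rho\,Q\Lambda Q^\T+Q_\perp\Lambda_\perp Q_\perp^\T\qquad\text{as }\rho\to0^+.
\end{equation*}
Its gap $\gap_b$ is of exact order $\rho$. For $y=\sum_{i<\ell}A_\rho^i\Omega x_i$ and $x=(x_0,\dotsc,x_{\ell-1})$,
\begin{equation*}
y^\T Qc=\sum_{m\leq i<\ell}\rho^ix_i^\T G^\T\Lambda^ic=O(\rho^m)\norm{x},\qquad\norm{y}\geq\sigma_{\min}(K_\perp)\norm{x}.
\end{equation*}
By \eqref{eq:cos}, the cosine of the angle is $O(\rho^m)$.
\end{proof}

\subsubsection{Typical starting blocks}
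Theorem~\ref{thm:sharp}(a) leaves open the possibility that blind spectra beyond depth $d$ occur only for rare starting blocks. The next result rules this out.

\begin{theorem}\label{thm:typical}
Let $G\in\R^{k\times b}$ be Gaussian.
\begin{itemize}
\item[(a)] If $b=2$ or $b=3$, then $\ell_\all(G)=\ell_*$ almost surely.
\item[(b)] For every $b\geq2$, $\ell_\all(G)>2\lfloor k/(b+2)\rfloor$ almost surely.
\item[(c)] As $d\to\infty$, $\ell_\all(G)/d\to2$ in probability, uniformly in $b\geq2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) We need a blind spectrum at depth $2d-2$. For $b=2$, it was given in the introduction. For $b=3$, apply Proposition~\ref{prop:count} with $e=d$ to the first $3d-1$ rows.

(b) The left null space of a $(b+2)\times b$ Gaussian matrix is distributed as the span of two independent Gaussian vectors. Almost surely, it has a basis $c,\tilde c$ with all $c_j\neq0$ and distinct ratios $\lambda_j=\tilde c_j/c_j$. Then $\tilde c=\Lambda c$, so $\Lambda$ is blind at depth $2$. It is also stable. Indeed, in \eqref{eq:test} each $\omega_j^\T f$ has degree at most one and a double root, so it vanishes, and the $\omega_j$ span $\R^b$. Now apply Lemma~\ref{lem:glue} to $\lfloor k/(b+2)\rfloor$ disjoint groups of rows.

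(c) We have $\ell_\all(G)\leq2d$, and (b) gives $\ell_\all(G)/d>2b/(b+2)-2/d$. For any given tolerance, this settles all but finitely many $b$. We may therefore fix $b$.

Fix $\epsilon>0$ and an even $\ell_0\geq2$, and let $q=b\ell_0/2+2$. Scale the rows of $G$ to the form $(1,x_j^\T)$. The points $x_j\in\R^{b-1}$ are independent, with a common positive continuous density. Let $\mathcal{F}$ be the set of $q$-tuples of points whose matrix has a stable blind spectrum at depth $\ell_0$. This set is open, and it is nonempty by Lemma~\ref{lem:construct}. It is invariant under translations and dilations, which act on the matrix by right multiplication.

Hence there is an integer $L$ with the following property. When any axis-parallel cube is cut into $L^{b-1}$ equal cells, there are $q$ distinct cells whose product lies in $\mathcal{F}$. Call such a $q$-tuple of cells a pattern. By repeatedly subdividing the unused cells, we can fill all but an arbitrarily small fraction of the cube with finitely many disjoint patterns. Do this in each cube of a fine grid that covers a large box. The density is nearly constant on each grid cube, so we obtain finitely many disjoint patterns $(E_{i,1},\dotsc,E_{i,q})$ with
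\begin{equation*}
q\sum_i\min_{1\leq j\leq q}\Pr(x_1\in E_{i,j})\geq1-\epsilon .
\end{equation*}
By the law of large numbers, with probability tending to one, the rows of $G$ contain at least $(1-2\epsilon)k/q$ disjoint tuples from $\mathcal{F}$. Lemma~\ref{lem:glue}, applied after a permutation of the rows, yields
\begin{equation*}
\ell_\all(G)>(1-2\epsilon)\frac{k\ell_0}{q}=2d\,(1-2\epsilon)\frac{b\ell_0}{b\ell_0+4}.
\end{equation*}
Since $\epsilon$ and $\ell_0$ are arbitrary, the proof is complete.
\end{proof}

\subsubsection{Sorted spectra}
The blind spectra in Theorem~\ref{thm:typical} may reorder the eigenvalues, whereas many filters are monotone on the wanted part of the spectrum. Let $\Fam_\sort$ be the set of spectra with $\lambda_1\leq\dotsb\leq\lambda_k$. Theorem~\ref{thm:sharp}(a) applies to an increasing $\Lambda_0$, so an almost sure guarantee for $\Fam_\sort$ still requires depth $\ell_*$. The typical depth, however, depends on the block size.

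\begin{theorem}\label{thm:sorted}
Let $G\in\R^{k\times b}$ be Gaussian.
\begin{itemize}
\item[(a)] For every $b\geq2$, there is a $\gamma_b>0$ such that, with probability tending to one as $d\to\infty$, $G$ has an increasing blind spectrum at a depth of at least $(1+\gamma_b)d$.
\item[(b)] For every $d\geq2$, there are constants $b_d$ and $C_d$ such that, for $b\geq b_d$, we have $\chi_{d+1}(G,\Fam_\sort)\leq C_d\sqrt b$ with probability at least $1-\exp(-b)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Split the rows into consecutive groups of size $q=3b+2$. Call a group special if it has an increasing stable blind spectrum at depth $6$. By Lemma~\ref{lem:construct}, the groups are special independently, with a positive probability that depends only on $b$. Let $R$ be the number of special groups. The other rows form at most $R+1$ runs.

Consider a run of $L>b$ rows, and let $m=\lceil L/b\rceil-1$. For a fixed increasing spectrum, the Krylov matrix of this run at depth $m$ has more rows than columns. Almost surely, it has full column rank for all possible runs. The spectrum is then blind and stable, because the derivative in $c$ alone is surjective. Shorter runs are ignored. So each run contributes a depth of at least $L/b-1$, and Lemma~\ref{lem:glue} gives an increasing blind spectrum at a depth of at least
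\begin{equation*}
6R+\frac{k-qR}{b}-(R+1)\geq d+R-1 .
\end{equation*}
By the law of large numbers, $R/d$ tends in probability to a positive constant.

(b) Let $\ell=d+1$ and $\epsilon=\exp(-2)\,3^{-d}(50\sqrt d)^{-\ell}$. Let $\mathcal{U}$ be the set of Lanczos bases of the $\ell$-dimensional subspaces $\Kry_\ell(\Lambda,c)$ with $\Lambda\in\Fam_\sort$. The $j$th row of $U\in\mathcal{U}$ is $c_jv(\lambda_j)^\T$, where $v\in\poly^\ell_{\ell-1}$ has a nonzero constant as its first entry. Write this row as $a_j\hat v(\lambda_j)^\T$ with $\hat v=v/\norm{v}$. Then $\norm{a}=\sqrt\ell$.

The derivative of each entry of $\hat v$ is a polynomial of degree less than $3\ell$, divided by $\norm{v}^3$. Each entry thus has at most $3\ell$ monotone pieces, and the curve $\hat v$ has length at most $6\ell^2$. Since the $\lambda_j$ are sorted, the indices split into at most $P=\lfloor6\ell^2/\epsilon\rfloor+1$ intervals, on each of which $\hat v(\lambda_j)$ stays within $\epsilon$ of its first value.

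On each interval, replace $\hat v(\lambda_j)$ by one point of an $\epsilon$-net of the unit sphere in $\R^\ell$. Replace $a/\sqrt\ell$ by a point of an $\epsilon$-net of the unit sphere in $\R^k$. This moves $U$ by at most $3\epsilon\sqrt\ell$ in Frobenius norm. Hence $\mathcal{U}$ contains a $6\epsilon\sqrt\ell$-net of cardinality at most
\begin{equation*}
\bigl(k(3/\epsilon)^\ell\bigr)^P(3/\epsilon)^k .
\end{equation*}
For fixed $U$, the matrix $G^\T U$ is Gaussian, so $\Pr(\norm{G^\T U}_\fro\leq\tau\sqrt{b\ell})\leq(2\tau)^{b\ell}$. Take $\tau=25\epsilon\sqrt d$. The probability that some point of the net has $\norm{G^\T U}_\fro\leq25\epsilon\sqrt{k\ell}$ is at most
\begin{equation*}
\bigl(k(3/\epsilon)^\ell\bigr)^P\Bigl((3/\epsilon)^d(50\epsilon\sqrt d)^{d+1}\Bigr)^b=\bigl(k(3/\epsilon)^\ell\bigr)^P\exp(-2b).
\end{equation*}
Moreover, $\Pr(\norm{G}>4\sqrt k)\leq\exp(-2k)$. Since $\epsilon$ and $P$ depend only on $d$, these two probabilities sum to at most $\exp(-b)$ for large $b$. Outside the two events, every $U\in\mathcal{U}$ satisfies $\norm{G^\T U}_\fro\geq(25-24)\epsilon\sqrt{k\ell}$, while $\norm{G}_\fro\leq4\sqrt{kb}$. By \eqref{eq:dist}, we may take $C_d=4/\epsilon$.
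\end{proof}

For large $b$, part (b) and Theorem~\ref{thm:structural} give a bound of order $\gap_b^{-d}$ at depth $d+1$ for all sorted spectra at once. In the same regime, unsorted spectra require a depth of at least $2d-1$, by Theorem~\ref{thm:typical}(b).

\subsection{Applications}
\paragraph{Eigenvalue computation:}
Suppose that $\Lambda$ contains the $k$ largest eigenvalues of $A$. Let $\gamma>0$ be their distance to the other eigenvalues, divided by $\lambda_{\max}(A)-\lambda_{\min}(A)$. We apply the Chebyshev estimate \cite[Lem.~3.4]{KS2024} to the $k$-dimensional subspace of $\Kry_{3d}(A,\Omega)$ closest to $\range(Q)$. For $\ell\geq3d$, it gives
\begin{equation*}
\tan\angle\bigl(\range(Q),\Kry_\ell(A,\Omega)\bigr)\leq\frac{\tan\angle\bigl(\range(Q),\Kry_{3d}(A,\Omega)\bigr)}{\cheb_{\ell-3d}(1+2\gamma)},
\end{equation*}
where $\cheb_m$ is the Chebyshev polynomial of degree $m$. By Theorem~\ref{thm:main}, the tangent falls below $\epsilon\in(0,1)$ after
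\begin{equation}\label{eq:cost}
O\Bigl(\frac{1}{\sqrt\gamma}\Bigl(k\log\frac{4}{\gap_b}+b\log\frac{n}{\delta\epsilon}\Bigr)\Bigr)
\end{equation}
matvecs. This holds for all such $A$ on a single event of probability at least $1-3\delta$. The estimate for one fixed matrix in \cite[Sec.~2.3]{KS2026} has the same form, with an additional term $bk$ in the inner parentheses.

\paragraph{Adaptively chosen filters:}
All matrices $f(A)$ share the eigenvectors $Q$. Hence \eqref{eq:cost}, with the gaps of $f(A)$, holds for every filter $f$ that makes the wanted eigenvalues dominant, however $f$ depends on $\Omega$. Structured filters need less extra depth. The Chebyshev filters $\cheb_D(t_1A+t_2I)$ form a family with two parameters and degree $D$. Theorem~\ref{thm:main} therefore covers every choice of the filter interval at depth $d+1$, with $(k\ell D)^{1+p/s}\leq(k\ell D)^3$.

\section{Conclusion}
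For RSBL, a starting block that is good for one spectrum need not be good for another. We have shown that each parameter of the spectrum costs one matvec, until $2k-3$ matvecs cover all spectra. The exponent of the gap doubles along with the depth, while the matvec bound keeps its order.

Three questions remain. We have not determined the typical depth for sorted spectra at fixed $b$, which lies between $(1+\gamma_b)d$ and $2d$. We do not know whether the factor $(k\ell D)^{p/s}$ in \eqref{eq:main} is necessary near the threshold. Finally, our results keep $Q$ fixed, and families in which the eigenvectors also move are left for future work.

\begin{thebibliography}{99}

\bibitem{BC2013}
P.~B\"urgisser and F.~Cucker. \emph{Condition: The Geometry of Numerical Algorithms}. Springer, 2013.

\bibitem{BCL2008}
P.~B\"urgisser, F.~Cucker, and M.~Lotz. The probability that a slightly perturbed numerical analysis problem is difficult. \emph{Math. Comp.}, 77:1559--1583, 2008.

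\bibitem{Chardin1989}
M.~Chardin. Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique. \emph{Bull. Soc. Math. France}, 117:305--318, 1989.

\bibitem{Chen2026}
T.~Chen, E.~N. Epperly, R.~A. Meyer, C.~Musco, and A.~Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486, 2025.

\bibitem{Demmel1988}
J.~W. Demmel. The probability that a numerical analysis problem is difficult. \emph{Math. Comp.}, 50:449--480, 1988.

\bibitem{IKS2003}
I.~Itenberg, V.~Kharlamov, and E.~Shustin. Welschinger invariant and enumeration of real rational curves. \emph{Int. Math. Res. Not.}, 2003(49):2639--2653, 2003.

\bibitem{KV2007}
J.~Kock and I.~Vainsencher. \emph{An Invitation to Quantum Cohomology}. Birkh\"auser, 2007.

\bibitem{Kollar1996}
J.~Koll\'ar. \emph{Rational Curves on Algebraic Varieties}. Springer, 1996.

\bibitem{KM1994}
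M.~Kontsevich and Yu.~Manin. Gromov--Witten classes, quantum cohomology, and enumerative geometry. \emph{Comm. Math. Phys.}, 164:525--562, 1994.

\bibitem{KS2024}
D.~Kressner and N.~Shao. On a randomized small-block Lanczos method for large-scale null space computations. arXiv:2407.04634, 2024.

\bibitem{KS2026}
D.~Kressner and N.~Shao. Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030, 2026.

\bibitem{LV2023}
E.~Larson and I.~Vogt. Interpolation for Brill--Noether curves. \emph{Forum Math. Pi}, 11:e25, 2023.

\bibitem{MH1978}
C.~Martin and R.~Hermann. Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants. \emph{SIAM J. Control Optim.}, 16:743--755, 1978.

\bibitem{Meyer2024}
R.~A. Meyer, C.~Musco, and C.~Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2024.

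\bibitem{MS1987}
A.~Morgan and A.~Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. \emph{Appl. Math. Comput.}, 24:101--113, 1987.

\bibitem{RV2010}
M.~Rudelson and R.~Vershynin. Non-asymptotic theory of random matrices: extreme singular values. In \emph{Proc. International Congress of Mathematicians}, vol.~III, pages 1576--1602, 2010.

\bibitem{Sacchiero1980}
G.~Sacchiero. Fibrati normali di curve razionali dello spazio proiettivo. \emph{Ann. Univ. Ferrara Sez. VII}, 26:33--40, 1980.

\bibitem{Shao2025}
N.~Shao. A structural bound for cluster robustness of randomized small-block Lanczos. arXiv:2507.10144, 2025.

\bibitem{Tang2017}
S.~Tang. Universal spatiotemporal sampling sets for discrete spatially invariant evolution processes. \emph{IEEE Trans. Inform. Theory}, 63, 2017.

\end{thebibliography}

\end{document}
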